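# Mean field theory holds for exponentially long times in parallel dynamics of the weakly reciprocal Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel Glauber dynamics of $N$ Ising spins from a uniformly random start. The couplings are a fully asymmetric Gaussian matrix plus an arbitrary fixed matrix. The norm of the latter and the root mean square of the external fields are assumed to lie below a small absolute constant, which does not depend on temperature. This class contains the partially symmetric Sherrington–Kirkpatrick model for an interval of symmetry parameters around full asymmetry. At every temperature, including zero, we prove that the mean field correlations decay exponentially, and that keeping them to depth $n$ costs an error of order $2^{-n}$ uniformly in time. At every positive temperature, we prove that mean field theory gives the local magnetizations and two-time correlations of a typical instance up to times $e^{cN}$. No spin glass order develops during that time, although the class contains networks with exponentially long-lived traps.

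## I. Introduction

Mean field methods for the kinetic Ising model aim to predict the dynamics of one given network. For fully asymmetric Gaussian couplings, Mézard and Sakellariou found exact equations for the magnetizations [1]. A symmetric component introduces memory. Mahmoudi and Saad [2] accounted for it by propagating covariances between different times, and proposed that greater depth in time should give systematic improvements. The extended Plefka expansion [3] keeps the whole history. Two questions underlie such schemes. How deep is the memory? And for how long does a finite network follow the mean field equations?

Both are tied to the prediction that asymmetry destroys the spin glass phase [4–6]. For Ising spins the low temperature regime is delicate. Annealed counts give exponentially many fixed points as soon as reciprocal couplings are positively correlated [7]. Numerical solutions nevertheless show no remanent magnetization at zero temperature until this correlation is large [8], and simulations find exponentially long transients when it is small [9].

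Rigorous dynamical mean field limits are available on bounded time intervals; see [10,11] and, more recently, [12,13]. For related message passing iterations, nonasymptotic analyses reach a number of steps that is at most polynomial in $N$ [14,15]. The spherical model has its own long-time theory [16]. We know of no rigorous long-time result for partially symmetric Ising networks at low temperature.

Here we answer both questions when the random asymmetric part of the couplings dominates the remainder and the fields by a fixed factor. Theorem 1 shows that the mean field memory is exponentially short at all temperatures. Theorem 2 shows that, at any positive temperature, a finite network started at random follows the mean field solution for a time exponential in $N$.

The second theorem cannot be obtained from rapid mixing, because traps can exist (Sec. V C). We use two other mechanisms. First, the asymmetric couplings generate white noise that regenerates itself, with a strength independent of temperature. Second, configurations from which this noise builds up lead to configurations with the same property, except with exponentially small probability. To exploit this we need mean field equations that hold from all $2^N$ initial states simultaneously.

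Section II defines the model. Section III derives the mean field equations on bounded intervals and estimates their response. Section IV develops the long-time argument. Section V states and proves the main results, and Sec. VI describes what remains open.

## II. Model

For vectors in $\mathbb R^N$ put $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$, $\|x\|=\langle x,x\rangle^{1/2}$ and $\|x\|_1=N^{-1}\sum_i|x_i|$. For a matrix, $\|M\|$ is the operator norm. The unnormalized Euclidean norm of a vector, matrix or tensor is $|\cdot|$. Scalar functions act coordinatewise.

Parallel Glauber dynamics is
$$\sigma_{t+1}=\operatorname{sign}(\theta_t+J\sigma_t+u_t),\tag{1}$$
where the $u_{t,i}$ are independent with density $\frac\beta2\operatorname{sech}^2\beta u$. For $\beta=\infty$ we set $u=0$. Unless stated otherwise, $\sigma_0$ is uniform on $\{\pm1\}^N$. We assume throughout that
$$J=A+S,\qquad \|S\|\le\varepsilon,\qquad \sup_t\|\theta_t\|\le\varepsilon.\tag{2}$$
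The entries of $A$ are independent $\mathcal N(0,1/N)$ variables and $S$ is deterministic. The fields may depend on $A$, but not on the trajectory. The number $\varepsilon>0$ is a sufficiently small absolute constant.

The Sherrington–Kirkpatrick (SK) couplings considered in [2] are $J^{\rm s}+kJ^{\rm as}$, with reciprocity $\eta=(1-k^2)/(1+k^2)$. With entries of variance $1/N$, their off-diagonal law is that of $\sqrt{1-|\eta|}\,A+\sqrt{|\eta|}\,W$. Here $W$ is an independent symmetric or antisymmetric Gaussian matrix, of norm $2+o(1)$. After conditioning on $W$ and rescaling $\beta$, assumption (2) covers $|\eta|\le\eta_0$ for an absolute $\eta_0>0$. Deleting the diagonal of $A$ changes $J$ by $o(1)$ in norm, which only adds a vanishing field error in Lemma 2 below.

Expectations $\mathbb E$ are taken at fixed $A$. The letter $K$ and the symbol $O(\cdot)$ stand for constants independent of $N$, $\beta$, $\varepsilon$ and time. The symbol $o(1)$ refers to $N\to\infty$ at fixed $\beta$ and fixed time horizon. "With high probability" means with probability $1-o(1)$. In particular $\|A\|\le3$ with high probability.

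## III. Infinite-range model

### A. Mean field equations

We replace the fluctuating field produced by $A$ with a centered Gaussian process $\xi$, independent of $u$ and of the initial state, and keep $S$ exactly:
$$\hat\sigma_{t+1}=\operatorname{sign}(b_t+\xi_t+S\hat\sigma_t+u_t),\qquad \mathbb E\,\xi_{t,i}\xi_{s,j}=\delta_{ij}V(t,s).\tag{3}$$
For arbitrary deterministic $b$ and $V$ we call (3) a *driven process*. Given vectors $m_t$ and $b_t$, with $\|m_t\|\le1$ and $\|b_t\|\le4$, a *surrogate* is the driven process whose covariance is defined recursively by
$$V(t,s)=\mathbb E\langle\hat\sigma_t-m_t,\hat\sigma_s-m_s\rangle.\tag{4}$$
The remaining consistency conditions are
$$m_t=\mathbb E\hat\sigma_t,\qquad b_t=\theta_t+Am_t.\tag{5}$$
From a uniform start, (3)–(5) determine the *mean field solution* $(m^{\rm MF},V^{\rm MF})$. For $S=0$ the magnetization equations are those of [1]. For $\theta=0$, symmetry gives $m^{\rm MF}=0$.

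We say that $V$ is *$v$-white on $I=[t_0,t_1]$* if its restriction to $[0,t_1]^2$ dominates $v\operatorname{diag}(1_I)$ as a quadratic form. Then $\xi=\tilde\xi+\zeta$ up to time $t_1$, where $\zeta$ is independent of $\tilde\xi$, vanishes outside $I$, and has independent $\mathcal N(0,v)$ entries on $I$.

### B. Bounded times

Fix a time horizon. We also allow the dynamics to *branch* at a time $L$: two copies agree up to $L$ and use independent thermal noises afterwards. Configurations are then indexed by nodes $p$, ordered first by time and then by copy, and $p^-$ is the parent of $p$. In a branching surrogate, (4) is imposed on all pairs of nodes, while $m$ and $b$ depend only on time. Each copy has the law of the unbranched surrogate.

**Lemma 1.** Let $X_p=\operatorname{sign}H_p$, with $H_p=y_p+MX_{p^-}+\xi_{p^-}+u_p$ and a uniform or deterministic start. Here $y$ and $M$ are deterministic, $\|M\|\le4$, and $\xi$ is as in (3) with variances in $[0,4]$. Suppose that the $H_{p,i}$ have uniformly bounded densities.

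(a) Suppose that $X'_p=\operatorname{sign}H'_p$ has the same start and that $\|H'_p-H_p\|_1\le4\|X'_{p^-}-X_{p^-}\|+e_p$. If all $e_p\to0$ in probability, then all $\|X_p'-X_p\|\to0$ in probability, uniformly in $N$.

(b) For each $\delta>0$ there is $c>0$ such that, for large $N$, the $\delta$-neighborhood of any set of trajectories of probability at least $1/2$ has probability at least $1-e^{-cN}$.

*Proof.* For every $a>0$,
$$\tfrac14\|X_p-X'_p\|^2\le N^{-1}\#\{i:|H_{p,i}|\le a\}+\|H_p-H_p'\|_1/a.$$
The first term on the right has expectation at most a constant times $a$. Induction gives (a).

For (b), choose the numbers $a=a_p$ backwards in time and apply Markov's inequality. On an event of probability at least $7/8$, all sufficiently small field errors then move the trajectory by at most $\delta$.

Write the noises as functions of a standard Gaussian vector $w$, and a uniform start as the sign of further coordinates of $w$. The map from a Gaussian to a logistic variable has derivative at most $K\beta^{-1}(1+|w_i|)$. Hence, when $|w|/\sqrt N$ is bounded, a displacement of $w$ by a small multiple of $\sqrt N$ causes small field errors in $\|\cdot\|_1$. The intersection of these two typical events with the given set has probability at least $1/4$. Gaussian concentration [17] gives (b). ∎

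Thus overlaps $\langle X_p,X_{p'}\rangle$ and linear statistics $\langle a,X_p\rangle$, with $\|a\|\le1$, concentrate about their means with exponentially small failure probability. In particular $\|\operatorname{Cov}X_p\|=o(N)$. For $\beta<\infty$, Lemma 1 applies to the true dynamics at fixed $A$ as well as to driven processes.

Let $V=\Lambda\Lambda^{\mathsf T}$ be the Cholesky factorization for a surrogate. If the configurations at all nodes before $p$ are measurable with respect to a $\sigma$-field $\mathcal H$, then (4) gives
$$\Lambda_{pp}^2\ge\mathbb E\big\|\hat\sigma_p-\mathbb E[\hat\sigma_p\mid\mathcal H]\big\|^2.\tag{6}$$
Suppose $\beta<\infty$, and condition on everything except $u_p$. The right side becomes the average of $\operatorname{sech}^2\beta h$ over fields $h$ of bounded mean square. It is therefore at least some $c_\beta>0$, which can be taken absolute for $\beta\le1$. Hence $V$ is uniformly positive definite on a fixed horizon, once a deterministic initial state is omitted. The same holds for the two-time covariance of the true dynamics.

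**Lemma 2.** (a) Fix a start and data $m,b$ independent of $A$, with $m_0=\mathbb E\sigma_0$. Suppose either that $\beta<\infty$, or that there is no branching and $V\succeq0.9I$. Then the process
$$\sigma'_{t+1}=\operatorname{sign}\big(b_t+A(\sigma'_t-m_t)+S\sigma'_t+u_t\big),\tag{7}$$
with random $A$, can be coupled with the surrogate so that $\|\sigma'_p-\hat\sigma_p\|\to0$ in probability, uniformly in the data.

(b) Let $\beta<\infty$. With high probability over $A$, the following holds simultaneously for all fields and all starts, uniform or deterministic. There is a surrogate with that start which obeys (5) up to $o(1)$ and satisfies
$$\|m_t-\mathbb E\sigma_t\|=o(1),\qquad \mathbb E\langle\sigma_p,\sigma_{p'}\rangle=\mathbb E\langle\hat\sigma_p,\hat\sigma_{p'}\rangle+o(1).$$

*Proof.* (a) We use the Gaussian conditioning method of [18]. Write $\xi_p=\sum_{p'\le p}\Lambda_{pp'}z_{p'}$ with independent standard Gaussian vectors $z_p$. Apply Gram–Schmidt, for $\langle\cdot,\cdot\rangle$, to the vectors $\hat\sigma_p-m_p$, omitting a deterministic initial state. The resulting vector $e_p$ depends only on the start, on $u$, and on earlier $z$'s.

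Define $Ae_p=z_p$, and complete $A$ with independent Gaussians on the orthogonal complement. Conditionally on $u$ and the start, this matrix has the required Gaussian law.

By Lemma 1(b), the empirical Gram matrix is $V+o(1)$. Its Cholesky factor is therefore $\Lambda+o(1)$, so $\|A(\hat\sigma_p-m_p)-\xi_p\|\to0$. Lemma 1(a) finishes the proof.

(b) Fix $\alpha>0$. Take an $\alpha$-net of the data $m,b$, keeping the start and $m_0$ exact. Including all starts, it has at most $e^{C_\alpha N}$ elements.

For each element put $a_t=\mathbb E\hat\sigma_t-m_t$. Let $\Omega$ be the set of matrices of norm at most 3 for which, in (7), the expected overlaps and the expectations of $\langle a_t,\sigma_t'\rangle$ are within $\alpha$ of their surrogate values. By (a), $\Omega$ has probability at least $1/2$.

The Frobenius distance from $A$ to $\Omega$ exceeds $R$ with probability at most $e^{-NR^2/2}$. For a large constant $R=R_\alpha$, a union bound gives the following with high probability: for every element of the net there is $A'\in\Omega$ with $|A-A'|\le R$.

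Now take any start and fields, and put $\bar m_t=\mathbb E\sigma_t$. Choose an element of the net within $\alpha$ of $(\bar m_t,\theta_t+A\bar m_t)$. Along the true trajectory,
$$\|\theta_t+A\sigma_t-b_t-A'(\sigma_t-m_t)\|\le4\alpha+\|(A-A')(\sigma_t-\bar m_t)\|.$$
The last term has mean square at most $R^2\|\operatorname{Cov}\sigma_t\|/N=o(1)$. By Lemma 1(a), the true process and (7) with matrix $A'$ differ by an amount that vanishes as $N\to\infty$ and then $\alpha\to0$. This gives the assertion about overlaps.

It also shows that $\|a_t\|^2=\langle a_t,\mathbb E\hat\sigma_t-m_t\rangle$ is close to $\langle a_t,\bar m_t-m_t\rangle$, which is $O(\alpha)$. Finally, let $\alpha\to0$ slowly with $N$. ∎

### C. Response in the presence of white noise

We use an absolute constant $v_0\in(0,1/12]$. It is fixed in the proof of Lemma 8, by an estimate independent of the other constants.

For a standard Gaussian $Z$, let $f_v(y)=\mathbb E\operatorname{sign}(y+\sqrt vZ+u)$. Then $0\le f_v'\le\sqrt{2/(\pi v)}$, and derivatives of each fixed order are bounded uniformly in $\beta$ and $v\ge v_0$. Put $\gamma=f_1'(0)\le\sqrt{2/\pi}<0.8$.

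The function $f_0$ is odd and bounded by 1, and its first Hermite coefficient is $\gamma$. Hence standard Gaussians $Z_1,Z_2$ with correlation $r$ satisfy
$$|\mathbb Ef_0(Z_1)f_0(Z_2)|\le\psi(|r|),\qquad \psi(r)=\tfrac2\pi r+\big(1-\tfrac2\pi\big)r^3.\tag{8}$$
Note that $\psi(r)<r$ on $(0,1)$.

Suppose that $V$ is $v$-white on $[t_0,t_1]$. Condition on $\tilde\xi$, the start, and the thermal noise before $t_0$. After time $t_0$, the driven process becomes the Markov chain
$$X_{r+1}=\operatorname{sign}(y_r+SX_r+\zeta_r+u_r),\qquad X_{t_0}=0,\tag{9}$$
with inputs $y_r=b_r+\tilde\xi_r+1_{r=t_0}S\hat\sigma_{t_0}$. Write $\nabla_r$ for the gradient in $y_r$, and put $\mathcal L_{rr'}=\sum_j\partial_{y_{r,j}}\partial_{y_{r',j}}$.

**Lemma 3.** There is $\rho=K\varepsilon$ such that (9) has the following properties, for all inputs and all $v\in[v_0,1]$.

(a) The matrix $R_{tr}=\partial\,\mathbb EX_{t+1}/\partial y_r$ satisfies $\|R_{tr}\|\le K\rho^{t-r}$. Moreover $R_{tt}=\operatorname{diag}\mathbb Ef_v'(y_t+SX_t)$.

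(b) $|\operatorname{Cov}(X_{t,i},X_{s,i})|\le K\rho^{|t-s|}$.

(c) $\|\mathcal L_{rr'}\mathbb EX_{t+1}\|\le K\rho^{t-r'}$ for $r'\le r\le t$.

(d) For $s<t$, the function $\Phi=\mathbb E\langle X_{t+1},X_{s+1}\rangle$ satisfies
$$\sqrt N|\nabla_r\Phi|+|\mathcal L_{rr}\Phi|\le K(\rho^{t-r}+1_{r\le s}\rho^{s-r}),\qquad \sum_{r'<r}|\mathcal L_{rr'}\Phi|\le\frac2{\pi v}+K\rho.$$

*Proof.* Let $x^j$ be $x$ with spin $j$ flipped. For a scalar or vector valued function $F$ on the cube, put
$$[F]^2=\max_x\sum_j|F(x^j)-F(x)|^2,\qquad \bar F(y)=\mathbb EF(\operatorname{sign}(y+\zeta+u)).$$
The Hermite expansion in $\zeta$ and the Efron–Stein inequality [17] give
$$\sum_{k\ge1}\frac{v^k}{k!}|\nabla^k\bar F(y)|^2\le\operatorname{Var}F(\operatorname{sign}(y+\zeta+u))\le[F]^2.\tag{10}$$
Let $S_j$ be the $j$th column of $S$. Every $k$-linear map $T$ satisfies $\sum_j|T(S_j,\dots,S_j)|^2\le\varepsilon^{2k}|T|^2$. Taylor expansion of the entire function $\bar F$ therefore yields
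$$[\bar F(y+S\,\cdot)]\le\sum_{k\ge1}\frac{(2\varepsilon)^k}{\sqrt{k!\,v^k}}[F]\le\rho[F],\qquad [\nabla\bar F(y+S\,\cdot)]\le\rho[F].\tag{11}$$
The second bound follows in the same way, using $\nabla^{k+1}\bar F$ in place of $\nabla^k\bar F$. Thus each backward step of the chain gains a factor $\rho$, whether or not we differentiate once in its input.

For $F(x)=\langle a,x\rangle$ we have $[F]=2\|a\|/\sqrt N$. Propagating backwards with (11) and ending with (10) proves (a). It also proves (c), because the trace of an $N\times N$ matrix is at most $\sqrt N$ times its Euclidean norm.

Summing conditional variances over time gives $\operatorname{Var}G(X_s)\le[G]^2/(1-\rho^2)$. Applying this to $G(x)=\mathbb E[X_{t,i}\mid X_s=x]$, for which $[G]\le2\rho^{t-s}$, proves (b).

For (d), first consider derivatives at times after $s$. Conditioning on $a=X_{s+1}$ reduces them to (a) and (c).

Next consider derivatives at times at most $s$. The function $F(x)=\langle x,\mathbb E[X_{t+1}\mid X_{s+1}=x]\rangle$ has $[F]\le K/\sqrt N$ by the product rule. The same backward propagation applies, and gives $|\mathcal L_{rr'}\Phi|\le K\rho^{s-r'}$ for $r'\le r\le s$.

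In the mixed case $r'\le s<r$, let $R(x)$ be $R_{tr}$ conditioned on $X_{s+1}=x$. Then $\nabla_r\Phi=\mathbb EW(X_{s+1})$ with $W(x)=R(x)^{\mathsf T}x/N$. By (11), (a) and the product rule, $[W]\le K\rho^{t-r}/\sqrt N$. Hence $|\mathcal L_{rr'}\Phi|\le K\rho^{t-r+s-r'}$.

The terms with $r'<r$ and $(r,r')\ne(t,s)$ therefore sum to $O(\rho)$. For the remaining term $R(x)$ is diagonal, and
$$\mathcal L_{ts}\Phi=\frac1N\sum_j\mathbb E\Big[f_v'\big((y_s+SX_s)_j\big)\,\frac{R^+_{jj}+R^-_{jj}}2\Big],$$
where $R^\pm$ is evaluated with $x_j=\pm1$. This lies in $[0,2/(\pi v)]$. ∎

**Lemma 4.** Consider two driven processes with data $(b,V)$ and $(b',V')$, both $v$-white on $I=[t_0,t_1]$, where $v\in[v_0,1]$. Their earlier histories may differ. With maxima taken over $I$, put
$$B=\max_r\|b_r-b_r'\|,\qquad d=\max_{r\ne r'}|(V-V')(r,r')|,\qquad d_0=\max_r|(V-V')(r,r)|.$$
For $t\in I$,
$$\|\mathbb E\hat\sigma_{t+1}-\mathbb E\hat\sigma'_{t+1}-D_t(b_t-b_t')\|\le K(\rho B+\rho d+d_0+\rho^{t+1-t_0}),\tag{12}$$
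where $D_t$ is a diagonal matrix with
$$\|D_t\|\le K,\qquad |D_t-\gamma I|/\sqrt N\le K\big(\varepsilon+\|b_t\|+\|b_t'\|+|V(t,t)-1|\big).\tag{13}$$
For $s<t$ in $I$,
$$\big|\mathbb E\langle\hat\sigma_{t+1},\hat\sigma_{s+1}\rangle-\mathbb E\langle\hat\sigma'_{t+1},\hat\sigma'_{s+1}\rangle\big|\le\Big(\frac2{\pi v}+K\rho\Big)d+K(B+d_0+\rho^{s+1-t_0}).\tag{14}$$
The last terms in (12) and (14) are absent if $t_0=0$ and the starts have the same law.

*Proof.* Use the representation (9). The input $S\hat\sigma_{t_0}$ has norm at most $\varepsilon$. By Lemma 3(a,d), deleting it costs the last terms. For a common start we keep it instead.

The remaining inputs are Gaussian. Along a linear interpolation of their covariances, the derivative of the expectation of a smooth function $F$ is $\frac12\sum_{r,r'}(V-V')(r,r')\,\mathbb E\mathcal L_{rr'}F$. Apply Lemma 3(c,d) to change $V'$ into $V$, and then Lemma 3(a,d) to change $b'$ into $b$.

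In (12) we keep the contribution of $b_t-b_t'$ explicitly. Its coefficient $D_t$ is the average of $\operatorname{diag}\mathbb Ef_v'(b+\tilde\xi_t+SX_t)$ over $b$ in the segment from $b'_t$ to $b_t$. Since $\mathbb Ef_v'(\tilde\xi_{t,i})=f'_{V(t,t)}(0)$, this gives (13). ∎

The process with $b'=0$, $V'=V$ and a uniform start has mean zero by symmetry. So if $V$ is $v_0$-white at the single time $t$, and $\|b_t\|\le4$, then
$$\|\mathbb E\hat\sigma_{t+1}-D_tb_t\|\le K\varepsilon.\tag{15}$$

## IV. Long-time problem

### A. Stability of the magnetizations

Equations (5) and (12) lead to products of the matrices $D_tA$. A single factor need not contract, and $D_t$ depends on $A$. We need a uniform bound on such products.

**Lemma 5.** There are absolute constants $\delta_*>0$ and $\lambda\in[0.9,1)$ such that, with high probability,
$$\|D_nA\cdots D_1A\|\le K\lambda^n$$
for all $n$ and all diagonal matrices that obey the norm bound in (13) and satisfy $|D_j-\gamma I|\le\delta_*\sqrt N$.

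*Proof.* Bai and Yin [19] proved that $\limsup_N\|A^k\|\le k+1$ almost surely, for each fixed $k$. We also use the following fact.

(∗) For each $k\ge1$ and $a>0$ there is $\alpha>0$ such that, with high probability, every submatrix of $A^k$ with at most $\alpha N$ rows and columns has norm at most $a$.

To see this, fix Euclidean unit vectors $x,y$. Gaussian conditioning shows that $x^{\mathsf T}A^ky\to0$ in probability, uniformly in $x,y$. This function of $A$ is Lipschitz in Frobenius norm on $\{\|A\|\le3\}$. On that event it exceeds $a/2$ in modulus with probability at most $e^{-c(k,a)N}$. A union bound over supports and $1/4$-nets proves (∗) for small $\alpha$.

Write $D_j=\gamma I+E_j+F_j$, where $\|E_j\|\le\sqrt{\delta_*}$ and $F_j$ is bounded and supported on at most $\delta_*N$ sites. Expand the product. The terms with no $E$ and at most one $F$ have total norm at most $Kn^3(0.8)^n$. Fix $n$ so that this is below $1/4$.

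Every other term contains an $E$ or a factor $F_iA^kF_j$ with $k\ge1$. By (∗), these terms sum to less than $1/4$ when $\delta_*$ is small. Products of this fixed length thus have norm at most $1/2$, which proves the lemma. ∎

From now on $A$ satisfies $\|A\|\le3$ and the conclusion of Lemma 5.

### B. Self-sustained noise

**Lemma 6.** There are absolute constants $\delta_0>0$ and $K_1$ with the following property. Suppose that a surrogate obeys (5) up to errors of norm $\varepsilon$, is $v_0$-white at one time $t_*$, and has $\|m_{t_*}\|\le2\delta_0$. Then for $t\ge t_*$,
$$\|m_t\|\le K_1\big(\lambda^{t-t_*}\|m_{t_*}\|+\varepsilon\big),\tag{16}$$
and $V$ is $0.9$-white on $[t-n,t]$ whenever $t\ge t_*+K(n+1)$.

*Proof. Shifting a window.* Suppose that $V$ is $v$-white on $I$, with $v\in[v_0,0.9]$, and that $\|m_r\|\le\delta_1$ on $I$. By (4), $V$ dominates the expected conditional covariance of the chain (9). This covariance is supported on $I+1$, and its off-diagonal row sums are $O(\varepsilon)$ by Lemma 3(b).

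For $r\in I$, the conditional mean of $\hat\sigma_{r+1}$ is $f_v(\tilde\xi_r)+O(\delta_1+\varepsilon)$ in norm. The entries of $\tilde\xi_r$ have variance $1-v+O(\delta_1)$. By (8), $\mathbb Ef_v(\sqrt{1-v}Z)^2\le\psi(1-v)$. Hence $V$ is $v^+$-white on $I+1$, where
$$v^+=1-\psi(1-v)-K(\delta_1+\varepsilon).$$
For a small absolute $\delta_1$ and small $\varepsilon$, the gain $v^+-v$ is bounded below on $[v_0,0.9]$. A bounded number of shifts therefore turns a $v_0$-white window into a $0.9$-white window of the same length.

*Magnetizations.* As long as $\|m_r\|\le\delta_1$, shifting keeps each single time $v_0$-white. Then (15) gives $m_{r+1}=D_rAm_r+O(\varepsilon)$, and Lemma 5 applies if $\delta_1$ is small. This proves (16) at the next time. If $K_1(2\delta_0+\varepsilon)\le\delta_1$, the induction continues indefinitely.

*Lengthening a window.* Suppose that $V$ is $0.9$-white on $I=[t_0,t_1]$, and hence on $I+1$. Take a coefficient vector $x$ on $[0,t_1+1]$ with $x^{\mathsf T}Vx\le1$. Then $\sum_{r\in I+1}x_r^2\le1/0.9$.

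Since $V(r,r)\le4$, deleting the last coordinate of $x$ leaves a vector of $V$-norm at most $1+2/\sqrt{0.9}$. Whiteness on $I$ gives $x_{t_0}^2\le(1+2/\sqrt{0.9})^2/0.9$. These two bounds sum to less than 12, so $V$ is $1/12$-white on $[t_0,t_1+1]$. A bounded number of shifts restores the value $0.9$. The window therefore gains one time in every bounded number of steps. ∎

**Lemma 7.** Suppose that two surrogates obey (5) up to errors $\alpha\le\varepsilon$ on $I=[t_0,t_1]$, with the same fields. Suppose that both are $0.9$-white on $I$ and that $\|m_t\|,\|m_t'\|\le2K_1\varepsilon$ there. Then for $n\ge1$ and $s,t\in[t_0+2n^2,t_1]$,
$$\|m_t-m_t'\|+|V(t,s)-V'(t,s)|\le K(\lambda^n+\alpha).$$

*Proof.* Put $\mu=\max_I\|m_t-m'_t\|$. In Lemma 4 we have $B\le3\mu+2\alpha$. Also
$$V(t,s)=\mathbb E\langle\hat\sigma_t,\hat\sigma_s\rangle-\langle m_t,m_s\rangle+O(\alpha),$$
so $d_0\le K(\varepsilon\mu+\alpha)$. Equation (12) becomes
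$$m_{t+1}-m'_{t+1}=D_tA(m_t-m_t')+O\big(\varepsilon(\mu+d)+\alpha+\rho^{t+1-t_0}\big).$$
Solve this recursion from time $t_0+n$, using Lemma 5. Use (14) for the covariances, noting that $2/(0.9\pi)<0.71$. The maxima $\mu^+,d^+$ on $[t_0+2n,t_1]$ then satisfy
$$\mu^+\le K\varepsilon(\mu+d)+K(\lambda^n+\alpha),\qquad d^+\le0.8d+K_2\mu+K(\lambda^n+\alpha).\tag{17}$$
For small $\varepsilon$, the quantity $d+2K_2\mu$ contracts by a factor $0.9$, up to $O(\lambda^n+\alpha)$. Repeat this on $n$ nested windows. ∎

### C. Separation of two copies

At low temperature, two copies that branch are initially almost identical. We show that they separate. The mechanism is the one behind Derrida's two-copy map for asymmetric networks [20].

**Lemma 8.** For each $\beta<\infty$ there is $t_*=t_*(\beta)$ with the following property. Suppose that at each time $t\in[L,L+t_*]$ a surrogate obeys (5) up to $\varepsilon$, is $0.9$-white, and has $\|m_t\|\le2K_1\varepsilon$. Let it branch at $L$. Then
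$$|\mathbb E\langle\hat\sigma^1_{L+t_*},\hat\sigma^2_{L+t_*}\rangle|\le\delta_0^2/8,$$
and the kernel $\frac12\mathbb E\langle\hat\sigma_t^1-\hat\sigma_t^2,\hat\sigma_s^1-\hat\sigma_s^2\rangle$ is $4v_0$-white at $L+t_*$.

*Proof.* Write $\xi=\Lambda z$ as in Lemma 2. For $t>L$, let $\kappa_t$ be the squared diagonal entry of $\Lambda$ at the node $(t,2)$.

Let $\nu_{t+1}$ be the mean conditional variance of the spins $\hat\sigma^2_{t+1,i}$, given all randomness except $z_{(t,2)}$ and the thermal noise of their update. For $\nu_{L+1}$, leave out only that thermal noise. Configurations at earlier nodes are fixed by this conditioning. By (6), $\kappa_t\ge\nu_t\ge c_\beta$.

Suppose that $\beta\ge1$. Let $H_i$ be the argument of the sign that defines $\hat\sigma^2_{t+1,i}$. The second copy, taken alone, is $0.9$-white at $t$. Thus $H_i$ is an $\mathcal N(0,0.9)$ variable plus an independent term, whose mean square averaged over $i$ is bounded. By Jensen's inequality, the average density of $H_i$ at zero is at least an absolute constant.

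We can also write $H_i=Y_i+\sqrt{\kappa_t}\,z_{(t,2),i}$ with independent summands. Its density at zero is then $\kappa_t^{-1/2}\mathbb E\varphi(Y_i/\sqrt{\kappa_t})$, where $\varphi$ is the standard Gaussian density. Gaussian tail bounds give $\operatorname{Var}\operatorname{sign}(y+Z)\ge c\,\varphi(y)^{3/2}$. Conditioning also on the thermal noise, and applying Jensen's inequality again, we obtain
$$\nu_{t+1}\ge c\,\kappa_t^{3/4}\ge c\,\nu_t^{3/4}$$
with an absolute $c>0$.

Hence $\nu_t\ge\nu_*$ after a number of steps depending only on $\beta$, where $\nu_*>0$ is absolute. For $\beta\le1$ this follows directly from $\nu_t\ge c_\beta$. We now fix $v_0=\min(1/12,\nu_*/8)$. Taking the conditional variance at the last node proves the whiteness assertion.

Put $Q_t=\mathbb E\langle\hat\sigma^1_t,\hat\sigma_t^2\rangle$. The same conditioning and the Cauchy–Schwarz inequality give $Q_t^2\le1-\nu_t$.

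The pair $(\xi^1_{t,i},\xi^2_{t,i})$ has variances $1+O(\varepsilon)$ and covariance $Q_t+O(\varepsilon)$. It can be coupled, at $L^2$ distance $O(\sqrt\varepsilon)$, with a standard pair of correlation $Q_t$. Making this replacement and deleting $b_t+S\hat\sigma_t$ changes an expected fraction $O(\varepsilon^{1/3})$ of the signs. By (8),
$$|Q_{t+1}|\le\psi(|Q_t|)+K\varepsilon^{1/3}.$$
For small $\varepsilon$, this takes $|Q_t|\le\sqrt{1-\nu_*}$ below $\delta_0^2/8$ in a bounded number of further steps. ∎

## V. Results

### A. Depth of the memory

The *depth-$n$ scheme* is the recursion (3)–(5), with a uniform start, in which $V(t,s)$ is set to zero for $|t-s|>n$.

**Theorem 1.** Assume (2), with a sufficiently small absolute $\varepsilon$. With high probability over $A$, the following statements hold for every $\beta\in(0,\infty]$ and at all times.

(a) $\|m_t^{\rm MF}\|\le K_1\varepsilon$, and $|V^{\rm MF}(t,s)|\le\frac1{40}2^{-|t-s|}$ for $t\ne s$.

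(b) Consider two mean field solutions started uniformly at different times. From $2n^2$ steps after the later start, their magnetizations and covariances differ by at most $K\lambda^n$. For static fields, $m^{\rm MF}_t$ and $V^{\rm MF}(t+\tau,t)$ therefore converge as $t\to\infty$.

(c) The depth-$n$ scheme is well defined. Its magnetizations and covariances differ from those of the mean field solution by at most $K2^{-n}$.

In addition, for $\theta=0$, any $\beta\in(0,\infty]$ and fixed $t,s$, we have $\langle\sigma_t,\sigma_s\rangle-V^{\rm MF}(t,s)\to0$ in probability.

*Proof.* We prove (a) by induction, for the full and the truncated schemes together. If it holds up to time $t$, then $V$ is $0.94$-white on $[0,t]$ by diagonal dominance. Equation (15) and Lemma 5 give the bound on $m_{t+1}$, as in (16).

Use (9) with $v=0.9$. Regard the uniform start as the outcome of one extra step with zero input, and condition only on $\tilde\xi$. For $s<t$, the conditional covariance contributes at most $K\rho^{t-s}$ to $V(t+1,s+1)$, by Lemma 3(b).

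The Gaussian covariance identity and Lemma 3(a) bound the covariance of the conditional means by
$$\sum_{r\le t,\ r'\le s}k_{t-r}\,k_{s-r'}\,|V(r,r')-0.9\,\delta_{rr'}|,\qquad k_0^2=\frac2{0.9\pi},\quad k_j=K\rho^j\ \ (j\ge1).$$
The term $(r,r')=(t,s)$ is at most $\frac{0.71}{40}2^{-(t-s)}$. The other terms sum to at most $K\rho\,2^{-(t-s)}$. For $s=-1$ the sum is empty. This closes the induction for small $\varepsilon$.

Part (b) is Lemma 7 with $\alpha=0$.

For (c), apply Lemma 4 with $t_0=0$, so that its boundary terms vanish. The derivation of (17) gives $\mu\le K\varepsilon(\mu+d)$ and $d\le\max(2^{-n},\,0.8d+K_2\mu)$ on every interval $[0,t_1]$. For small $\varepsilon$ these imply $\mu,d\le2^{-n}$.

The last assertion follows from Lemma 2(a) with $m=b=0$, and from Lemma 1(b). ∎

In particular, the zero-field SK model with $|\eta|\le\eta_0$ has no remanent magnetization at any temperature, including zero. For each fixed $t$, we have $|\langle\sigma_t,\sigma_0\rangle|\le2^{-t}$ with high probability.

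### B. Finite networks over exponential times

**Theorem 2.** Assume (2), with a sufficiently small absolute $\varepsilon$, and let $\sigma_0$ be uniform. For every $\beta\in(0,\infty)$ and $\delta>0$ there are $c>0$ and $\tau<\infty$ such that, with high probability over $A$,
$$\max_{t\le e^{cN}}\|\mathbb E\sigma_t-m_t^{\rm MF}\|\le\delta.\tag{18}$$
Moreover, with probability at least $1-e^{-cN}$ over the trajectory,
$$\max_{s,t\le e^{cN}}\big|\langle\sigma_t-m_t^{\rm MF},\sigma_s-m_s^{\rm MF}\rangle-V^{\rm MF}(t,s)\big|\le\delta,\tag{19}$$
$$\max_{t\le e^{cN}}\big\|\mathbb E[\sigma_{t+\tau}\mid\sigma_t]-m^{\rm MF}_{t+\tau}\big\|\le\delta.\tag{20}$$

*Proof.* We apply Lemma 2(b) only for a bounded number of horizons and branching times, all independent of $N$.

*Step 1: good configurations.* Take $t_*$ from Lemma 8. Restart the true dynamics from a configuration $x$ at time $s$, and count time from $s$. Let $m_t^x$ be its mean, and let
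$$\Gamma^x(t,t')=\mathbb E_x\langle\sigma_t-m_t^x,\sigma_{t'}-m_{t'}^x\rangle.$$
Call $x$ *good at time $s$* if $\|m_{t_*}^x\|\le\delta_0$ and $\Gamma^x$ is $2v_0$-white at $t_*$. Call it *very good* if this holds with $\delta_0/2$ and $3v_0$.

Changing $x$ amounts to a field error in the first step. By Lemma 1(a), $m^x$ and $\Gamma^x$ are therefore continuous in $x$, uniformly in $N$. Also $\Gamma^x$ is uniformly positive definite on $[1,t_*]$, by the remark following (6). So every configuration within a fixed distance of a very good one is good. This distance depends only on $\beta$.

*Step 2: good configurations lead to good configurations.* Start from a good $x$, and take the surrogate supplied by Lemma 2(b). Its covariance is $\Gamma^x+o(1)$, so it satisfies the hypotheses of Lemma 6. There is then a fixed $L=L(\beta)$ for which it satisfies those of Lemma 8.

Let the true dynamics branch at $L$. By Lemmas 1 and 2, its overlaps differ from the surrogate values by $o(1)$ in probability. They are bounded, so the same is true of their conditional expectations given $\sigma_L$.

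Given $\sigma_L=x'$, the two copies are independent. Their expected overlap after $t_*$ steps is $\|m_{t_*}^{x'}\|^2$. Half the expected Gram matrix of their differences is $\Gamma^{x'}$. Lemma 8 thus shows that $\sigma_L$ is very good with probability $1-o(1)$. By Step 1 and Lemma 1(b),
$$\mathbb P_x(\sigma_L\text{ is good})\ge1-e^{-c_1N},\tag{21}$$
uniformly in the good configuration and in the restart time.

*Step 3: the initial interval.* From the uniform start, Lemma 2(b) gives a surrogate that obeys (5) up to $o(1)$. By Lemma 1(a), driven processes depend continuously on $b$ and $V$. Induction on time shows that this surrogate is within $o(1)$ of the mean field solution on any fixed horizon. This proves (18) and (19) at bounded times.

By Theorem 1(a), this surrogate satisfies the hypotheses of Lemma 8 at every fixed branching time. The argument of Step 2 shows that $\sigma_0,\dots,\sigma_{L-1}$ are good, except with exponentially small probability. Apply (21), the Markov property and a union bound. For some $c_2>0$, all $\sigma_t$ with $t\le e^{c_2N}$ are good with probability at least $1-e^{-c_2N}$.

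*Step 4: comparison with mean field theory.* Restart from any good configuration. By Lemma 6, its surrogate eventually has magnetizations of norm at most $2K_1\varepsilon$, and has $0.9$-white windows as long as we wish. Lemma 7 compares it with the mean field solution.

We can therefore choose $\tau$, with $2^{-\tau}\le\delta/10$, so that the true mean after $\tau$ steps is within $\delta/10$ of $m^{\rm MF}$. This proves (20), and taking expectations proves (18). We can also choose $\tau'$ so that means and covariances agree with the mean field values within $\delta/10$ between $\tau'$ and $\tau'+\tau$ steps after the restart.

For (19), let $s\le t$. There are three cases.

- If $t-s\ge\tau$, condition on the trajectory up to $t-\tau$. Then $\sigma_s$ is fixed, and the conditional mean of the overlap in (19) is at most $\delta/5$ in modulus. Also $|V^{\rm MF}(t,s)|\le\delta/10$.
- If $t-s<\tau$ and $s\ge\tau'$, restart at $s-\tau'$ and use the choice of $\tau'$.
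- The remaining times are bounded, and are covered by Step 3.

In the first two cases, Lemma 1(b) makes the failure probability exponentially small for each pair $(s,t)$. A union bound with a sufficiently small $c$ completes the proof. ∎

The square of the norm in (18) is the mean squared magnetization error used in [2]. In zero field $m^{\rm MF}=0$, and (20) says that the dynamical Edwards–Anderson parameter vanishes, uniformly over exponentially long waiting times. By (19) and Theorem 1(a), there is no aging on that time scale.

There is also a consequence for computation. By Theorems 1(b) and 2, the magnetizations at any time up to $e^{cN}$ are reproduced, to any fixed accuracy, by restarting the network uniformly a bounded number of steps earlier. Any scheme that is asymptotically exact on bounded intervals can therefore be run on a sliding window.

### C. Traps

The random start cannot be replaced by an arbitrary one, even within the class (2).

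**Proposition 3.** Fix $\varepsilon>0$, let $S=0$, and let $\beta$ be sufficiently large. With high probability there is $x\in\{\pm1\}^N$ with the following property. In the static field $\theta=\varepsilon x$, the dynamics started at $x$ keeps $\langle\sigma_t,x\rangle\ge1/2$ for all $t\le e^{cN}$, except with exponentially small probability.

*Proof.* Let $\mathcal Z$ count the solutions of $\operatorname{sign}(Ax)=x$. Its mean over $A$ is 1. Its second moment is
$$\sum_k\binom Nk p_k^k(1-p_k)^{N-k}\le N+1,$$
where $p_k$ is the probability that one row of $A$ gives different signs on two configurations at Hamming distance $k$. Hence $\mathbb P(\mathcal Z>0)\ge1/(N+1)$. By Gaussian concentration, with high probability some $A'$ with $|A-A'|=o(1)$ has a solution $x$.

Choose $\alpha\le1/4$ from (∗), with $k=1$ and $a=\varepsilon/16$. Suppose that $\sigma$ differs from $x$ on at most $\alpha N$ sites. By (∗), at most $\alpha N/2$ entries of $A(\sigma-x)$ exceed $\varepsilon/4$ in modulus. Only $o(N)$ entries of $(A-A')x$ do so.

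At every other site $x_i(\theta+A\sigma)_i\ge\varepsilon/2$. The updated spin there differs from $x_i$ with probability at most $e^{-\beta\varepsilon}$. If $e^{-\beta\varepsilon}\le\alpha/4$, the next configuration again differs from $x$ on at most $\alpha N$ sites, except with exponentially small probability. A union bound over time finishes the proof. ∎

Started uniformly, the same network has $\langle\sigma_t,x\rangle=O(\varepsilon)$ for an exponentially long time, by (20) and Lemma 1(b).

## VI. Conclusion

When random asymmetric couplings dominate the other couplings and the fields by a fixed factor, the mean field memory is exponentially short at every temperature. Truncation in depth then converges uniformly in time. At positive temperature, a finite network started at random follows the mean field solution for exponentially long times and develops no spin glass order during that period.

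Three limitations remain. First, the admissible reciprocity is small and has not been optimized, so the prediction that every nonzero asymmetry removes the spin glass phase at positive temperature [6] is not settled here. Second, at exactly zero temperature the link to finite networks is proved only in zero field and at fixed times. Third, equations (3)–(5) keep $S$ explicitly. Reducing them to a single-site process, as in [3,8], requires a choice of ensemble for $S$.
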